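# Optimal incentives for clustered cooperators on lattices under weak selection: a four-thirds law for punishment and dilution before reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Institutions promote cooperation by reward or punishment and want to do so at the least cost. For the prisoner's dilemma on regular networks, pair approximation predicts that the best reward and the best fine are the same constant, twice the threshold incentive. It also predicts that punishment is cheaper unless cooperators are initially rare. We solve this control problem for the stochastic process itself, on periodic lattices of dimension $d\ge2$, when cooperators start in clusters of macroscopic size and cannot spread unaided. We optimize over all bounded, spatially uniform incentives, which may depend on the whole history. The results are asymptotically exact under weak selection, for four update rules and an explicit range of lattice sizes. The optimal fine is four thirds of the threshold. The optimal reward is not constant: pay nothing until cooperation has almost vanished, pay the threshold while the survivors disperse, and then pay twice the threshold. This protocol is cheaper than every successful punishing protocol by a diverging factor.

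## 1. Introduction

Cooperation benefits a group at a cost to the individual. Population structure can sustain it because cooperators form clusters [1–3]. When clustering is not enough, an institution can reward cooperators or fine defectors. Both are costly, which raises the question of which to use and on what schedule.

Optimal schedules have been derived for well-mixed populations [4–6]. Incentives on networks have been studied by simulation [7] and by node-wise control models [8]. The closest work is that of Wang, Chen, Xiao, Szolnoki and Vasconcelos [9]. They apply pair approximation to regular networks and minimize the cost of raising the cooperation level from $p_0$ to $1-\delta$. They reach three conclusions:

1. The optimal incentive is constant and equals twice the threshold needed to favor cooperation.
2. It is the same for reward and punishment.
3. Punishment is cheaper exactly when $p_0>\delta$.

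Their equation records how many cooperators there are, but not where they are, and their simulations start from random placements. They call for an analysis that takes spatial structure fully into account.

Such an analysis must control an interacting particle system. For fixed payoffs, weak selection on lattices of dimension at least three leads to reaction–diffusion equations [10,11]. Related scaling limits are known in two dimensions [12,13], and invasion speeds are known for constant selection [14]. Time-dependent growth rates [15] and optimal control of fronts [16] have been studied for deterministic equations. These results do not bound what an institution can achieve when it observes every individual and has no deadline.

Here we determine the minimal cost, with its leading constant, on lattices where cooperators initially occupy a fixed macroscopic region. We work under weak selection, with bounded uniform incentives, in the size range (2) below. In this setting all three conclusions change. A cluster grows only at its edge, and no punishing protocol avoids paying for the whole journey of that edge. A rewarding institution can let the cluster shrink, maintain a few cooperators cheaply until they are scattered everywhere, and then make them multiply everywhere at once.

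## 2. Results

The population is the torus $(\mathbb Z/L\mathbb Z)^d$, with $d\ge2$, $N=L^d$ and degree $k=2d$. Neighbors play the prisoner's dilemma with benefit $b$ and cost $c$, at selection strength $\omega$. Strategies change by death-birth (DB), birth-death (BD), imitation (IM) or pairwise-comparison (PC) updating. The rule enters through three constants.

| Rule | $\lambda$ | $\alpha$ | Threshold $\mu_c$ |
|---|---|---|---|
| DB | $1$ | $k$ | $c-b/k$ |
| BD | $1$ | $k$ | $c$ |
| IM | $k/(k+1)$ | $k^2(k+2)/(k+1)^2$ | $c-b/(k+2)$ |
| PC | $1/2$ | $k/2$ | $c$ |

We assume $\mu_c>0$. The institution chooses an incentive $\mu(t)\in[0,\mu_{\max}]$, where $\mu_{\max}\ge2\mu_c$ is any fixed number. Let $p(t)$ be the fraction of cooperators. The costs are those of [9], measured in units of $(kN)^2/2$:
$$J_R=\int_0^{t_f}p^2\mu^2\,dt,\qquad J_P=\int_0^{t_f}(1-p)^2\mu^2\,dt.\tag{1}$$
Section 4 defines the terminal time $t_f$ and the terms *successful*, *optimal* and *minimal cost*.

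Put $\Lambda=\ln(1/\omega)$ and define $\gamma$ and $\nu$ as follows.

- If $d\ge3$, then $\gamma$ is the probability that simple random walk on $\mathbb Z^d$ never returns, and $\nu=\sqrt\omega\,\Lambda^2$.
- If $d=2$, then $\gamma=\pi/\Lambda$ and $\nu=(\ln\Lambda)/\Lambda$.

Selection acts on the time scale $T=1/(\gamma\omega)$, and $\ell=L/\sqrt T$ measures the lattice in front widths. **All limits are taken with**
$$\omega\to0,\qquad \ell\to\infty,\qquad \nu\ell\to0.\tag{2}$$
For $d\ge3$ this includes $\omega=L^{-a}$ with $1<a<2$. For the square lattice it includes $N\omega=(\ln N)^a$ with $1<a<3$.

Initially the cooperators are the sites in $L\Omega$. Here $\Omega$ is a fixed subset of the unit torus, the closure of a nonempty open set, with boundary of measure zero and volume $p_0<1-\delta$. Let $m(\varrho)$ be the volume of its Euclidean $\varrho$-neighborhood, and define $\varrho_*$ by $m(\varrho_*)=1-\delta$.

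### 2.1. The optimal punishing protocol

For $\mu>\mu_c$ define
$$s(\mu)=2\sqrt{D\alpha(\mu-\mu_c)/T},\qquad D=\lambda/k.$$

**Theorem 1.** *Under the assumptions above, including (2), the following hold for each of the four rules.*

*(a) Every fixed constant incentive $\mu\in(\mu_c,\mu_{\max}]$ is successful. In probability, its costs satisfy*
$$J_R\sim\frac{\mu^2L}{s(\mu)}\int_0^{\varrho_*}m^2\,d\varrho,\qquad J_P\sim\frac{\mu^2L}{s(\mu)}\int_0^{\varrho_*}(1-m)^2\,d\varrho .$$

*(b) Among all punishing protocols, the constant fine $\frac43\mu_c$ is optimal. The minimal cost is asymptotic to*
$$J_P^*=\frac{8\,\mu_c^{3/2}}{3\sqrt{3D\alpha}}\;\ell T\int_0^{\varrho_*}(1-m(\varrho))^2\,d\varrho .\tag{3}$$

The fine $2\mu_c$ therefore costs $3\sqrt3/4\approx1.30$ times the minimum.

### 2.2. The optimal rewarding protocol

Put $\kappa=(\nu\ell)^{-1/4}\to\infty$ and $p_1=\nu\kappa^2\to0$. The *dilution protocol* has three stages.

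1. Set $\mu=0$ until $p\le p_1$.
2. Set $\mu=\mu_c$ for a time $\kappa L^2$.
3. Set $\mu=2\mu_c$ until the target is reached.

**Theorem 2.** *Under the same assumptions, the following hold for each of the four rules.*

*(a) Among all rewarding protocols, the dilution protocol is optimal. The minimal cost is asymptotic to*
$$J_R^*=\frac{4\mu_c}{\alpha}\,T\Big[\ln\frac1\delta-1+\delta\Big].\tag{4}$$

*(b) Every successful family of rewarding protocols with $\mathbb EJ_R=o(\ell T)$ lets cooperation collapse: $\min_{t\le t_f}p(t)\to0$ in probability.*

The cost (4) does not depend on $\Omega$. It is the reward cost of [9] evaluated at $p_0=0$, with their factor $(k-2)/(k-1)$ replaced by $\gamma$. To leading order, a clustered majority of cooperators is worth no more to the institution than a vanishing, scattered minority.

### 2.3. Comparison of reward and punishment

By (3) and (4), $J_P^*/J_R^*$ is of order $\ell$, whatever the values of $p_0$ and $\delta$. In the examples after (2), this ratio is of order $L^{1-a/2}$ for $d\ge3$ and $(\ln N)^{(a-1)/2}$ on the square lattice. Each fixed constant reward above the threshold exceeds the minimal cost by a factor of the same order.

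## 3. Discussion

The factor $4/3$ has a simple origin. In a mixed population the rate of progress is proportional to $\mu-\mu_c$, and $\mu^2/(\mu-\mu_c)$ is smallest at $2\mu_c$. A front advances at a rate proportional to $\sqrt{\mu-\mu_c}$, which moves the minimum to $\frac43\mu_c$. The main work is to show that pauses, pulses and feedback cannot do better.

Reward and punishment produce the same dynamics to leading order. They differ in the cost of waiting. Rewarding a few cooperators is cheap even over the long time they need to disperse, whereas fining everyone else for that long is expensive.

The separation does not depend on the square in (1). Suppose the costs are $\int p\mu\,dt$ and $\int(1-p)\mu\,dt$, and $\nu\ell^2\to0$. The dilution protocol with $\kappa=(\nu\ell^2)^{-1/4}$ then costs $O(T)$, by the same proof. Successful punishment still costs at least a constant times $\ell T$, by Proposition 5 below.

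The size range (2) is a real restriction on our proofs. The lower bound in Theorem 1(b) does not use $\nu\ell\to0$. The dilution argument does, because the scattered cooperators must be numerous enough to withstand random drift. We make no claim about optimal rewards at fixed $\omega$ as $L\to\infty$, or on heterogeneous networks.

## 4. Model and Methods

### 4.1. Game and incentives

Let $x_i=1$ if individual $i$ cooperates and $x_i=0$ otherwise. Let $P$ be the transition matrix of simple random walk. With a reward $\mu$ per interaction, the accumulated payoff is
$$\pi_i=k\,[(\mu-c)x_i+b(Px)_i].\tag{5}$$
With a fine $\mu$ per interaction, it is (5) minus $k\mu$. Fitness is $f_i=1-\omega+\omega\pi_i$.

### 4.2. Strategy update rules

Time is continuous, with $N$ update events per unit time on average, as in [9]. Individual $i$ copies its neighbor $j$ at rate $w_{ij}$, given by
$$\text{DB: }\frac{f_j}{\sum_{l\sim i}f_l},\qquad \text{BD: }\frac{f_j}{k\bar f},\qquad \text{IM: }\frac{f_j}{f_i+\sum_{l\sim i}f_l},\qquad \text{PC: }\frac{1}{k(1+e^{f_i-f_j})}.$$
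A bar always denotes the spatial average.

### 4.3. The optimization problem

A protocol is a predictable process $\mu(t)\in[0,\mu_{\max}]$. It may use the entire history of the configuration. For fixed $\delta\in(0,1)$, let $t_f$ be the first time that $p\ge1-\delta$ or $p=0$.

A family of protocols, indexed along (2), is *successful* if $\Pr(p(t_f)\ge1-\delta)\to1$. The *minimal cost is asymptotic to $J^*$* if both of the following hold:

- every successful family has $\mathbb EJ\ge(1-o(1))J^*$;
- some successful family has $J\le(1+o(1))J^*$ with probability tending to one.

A family of the second kind is called *optimal*. Switching it off once that amount has been spent gives the same upper bound in expectation.

## Supplementary Material

Section S1 computes the selection term, and Section S2 compares the process with the Fisher–KPP equation. Section S3 proves a speed limit for adaptive protocols. Sections S4 and S5 treat punishment and reward. The letters $C$ and $c'$ denote positive constants that do not depend on $\omega$, $L$, the protocol or the configuration.

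### S1. The selection term

Let $\mathcal L$ be the generator at the current incentive. Let $\mathcal L^0$ be the generator at $\omega=0$, which is a voter model. Put
$$\mathcal A=\lambda(P-I),\qquad S_v=e^{v\mathcal A},\qquad Q_n(i)=\sum_jP^n_{ij}(x_i-x_j)^2,\qquad B=Q_1 .$$
Site $i$ flips at rate $\lambda B_i(1+O(\omega))$, and
$$dx=(\mathcal Ax+h)\,dt+dM,\qquad h_i=\sum_{j\sim i}(w_{ij}-\lambda/k)(x_j-x_i).\tag{S1}$$
The $M_i$ are orthogonal martingales with $d\langle M_i\rangle\asymp B_i\,dt$.

A *local field* is the family of translates of a function of finitely many coordinates that vanishes at $x\equiv0$. It is bounded by a constant times the number of nearby cooperators. Write $g\simeq g'$ if $g-g'$ is a finite sum of lattice gradients of local fields. The next lemma is a pointwise form of the random-walk identities behind the rule $b/c>k$ [3,10,17].

**Lemma 1.** *We have $h=\omega H_\mu+\omega\chi\mathcal Ax+O(\omega^2B)$, where $\chi$ is bounded and the same at all sites. The field $H_\mu$ is affine in $\mu$. At site $i$ it is a linear combination of terms $(x_j-x_l)^2$ and $x_j-x_l$, with $j,l$ within distance two of $i$. Moreover,*
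$$H_\mu\simeq\tfrac\alpha2(\mu-\mu_c)B+\mathcal L^0q_\mu,\tag{S2}$$
*where $q_\mu$ is a linear combination of $Q_1$ and $Q_2$.*

*Proof.* Expand the rates with $\pi$ as in (5). This gives the following expressions for $H_\mu$:

- DB: $P(\pi x)-(P\pi)(Px)$;
- IM: the same expression with the averaging operator $(I+kP)/(k+1)$ in place of $P$, and $\pi$ unchanged;
- BD: $P(\pi x)-xP\pi$;
- PC: $\frac14\sum_jP_{ij}(\pi_j-\pi_i)(x_j-x_i)$.

A common payoff shift and the mean fitness matter at first order only for BD, where they produce $\chi$. Each expression is a quadratic form whose coefficients sum to zero. The identity $2x_jx_l=x_j+x_l-(x_j-x_l)^2$ gives the stated form.

Translating a monomial changes it by a sum of gradients. Hence
$$H_\mu\simeq\pi\cdot(I-P)(a_0+a_1P)x,$$
where $a_0=\alpha/k$, and $a_1$ equals $1$, $0$, $k^2/(k+1)^2$, $0$ for DB, BD, IM, PC respectively. With $E_n=(Q_{n+1}-Q_n)/2$, this reads
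$$H_\mu\simeq k\big[(\mu-c)(a_0E_0+a_1E_1)+b(a_0E_1+a_1E_2)\big].$$
For $i\ne j$, the generator $\mathcal L^0$ acts on $(x_i-x_j)^2$ as $\mathcal A$ in each index. For $i=j$ it gives zero. Therefore
$$\mathcal L^0Q_n\simeq2\lambda\,(Q_{n+1}-Q_n-P^n_{00}B).$$
So $E_0=B/2$, $E_1\simeq\mathcal L^0Q_1/(4\lambda)$ and $E_2\simeq B/(2k)+\mathcal L^0Q_2/(4\lambda)$. Since $\mu_c=c-a_1b/(ka_0)$, (S2) follows. ∎

### S2. Comparison with the Fisher–KPP equation

Put
$$\tau=\omega^{-1}\Lambda^{-4},\qquad \varepsilon=\nu+\Lambda^{-2},\qquad u_t=S_\tau x_t,\qquad r(t)=\alpha(\mu(t)-\mu_c)/T .$$
We regard lattice functions as constant on unit cells, and write $(\phi,g)=\int\phi g$ and $G_v=e^{vD\Delta}$. A *weight* is a positive function with $\phi(z)\le e^{C_0|z-z'|/\sqrt T}\phi(z')$.

In this section the process starts from an arbitrary configuration $x_0$ and runs under an arbitrary protocol for a time $t\le KT$. Constants may depend on $C_0$ and $K$. Put $F_0=(\phi,x_0)$. A field $g$ is *small* if
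$$|g|\le C\varepsilon\ \text{ everywhere},\qquad \mathbb E(\phi,|g|)\le C\varepsilon F_0\ \text{ for every weight }\phi.$$

We use the following standard random-walk estimates [18].

- For $v\le CT$, both $S_v\phi$ and $G_v\phi$ are at most $C\phi$.
- For $v\ge1$, $S_v(i,j)\le C(v^{-d/2}+N^{-1})$.
- The kernel $S_v$ differs from its unit translate, and from $G_v$, by total mass $O(v^{-1/2})$. For $v\le CT$ this remains true with the factor $e^{C_0|z|/\sqrt T}$ inserted.

Let $\gamma_z(v)$ be the probability that two independent rate-$\lambda$ walks, started at separation $z$, have not met by time $v$. Write $\gamma_1$ when they start at neighboring sites. Put $\tau_0=\tau\Lambda^{-6}$. For bounded $z$ and $\tau_0\le v\le\tau$,
$$\gamma_1(v)=\gamma+O(\gamma\varepsilon),\qquad \gamma_z(\tau_0)-\gamma_z(\tau)=O(\gamma\varepsilon),\qquad \int_0^\tau\gamma_1\le C\tau\gamma .\tag{S3}$$
Indeed, on $\mathbb Z^d$ we have $\gamma_1(v)=\gamma+O(v^{-1/2})$ for $d\ge3$, and $\gamma_1(v)=\pi/\ln v+O(\ln^{-2}v)$ for $d=2$ [19]. The bound for $z\ne0$ follows because neighboring walks reach separation $z$ at time one, without meeting, with probability at least $c'$. Displacements beyond $\sqrt T$ before time $\tau$ contribute $O(e^{-c'\Lambda^4})$. So neither the torus nor the weights affect these estimates.

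A *noise field* $\mathcal N_t$ is a combination of boundedly many fields
$$i\mapsto\sum_l\int_{t-\tau}^t\beta_{il}(t')\,dM_l(t'),\qquad |\beta_{il}(t')|\le C\sum_{|j-i|\le2}S_{t-t'}(j,l),\tag{S4}$$
with predictable $\beta_{il}$. The coefficients of the combination may be random, but they are bounded and do not depend on $i$.

**Lemma 2.** *(a) $\mathbb E(\phi,x_t)\le CF_0$ and $\mathbb E(\phi,B_t)\le C\gamma_1(t\wedge\tau)F_0$.*

*(b) Let $t\ge\tau$ and $u=u_{t-\tau}$. Each of*
$$x_t-u,\qquad B_t-2\gamma u(1-u),\qquad H_\mu(x_t)-\alpha\gamma(\mu-\mu_c)u(1-u)$$
*is a noise field plus $\gamma$ times a small field. Moreover,*
$$h_t=r(t)\,u(1-u)+\omega\mathcal N_t+T^{-1}\cdot(\text{small}).\tag{S5}$$

*Proof.* Let $g_i$ be $x_j$ or $(x_j-x_l)^2$, with $j,l$ within distance two of $i$. By duality with coalescing walks [20], flipping one site changes $e^{v\mathcal L^0}g_i$ by at most the probability that one of the walks occupies that site at time $v$. Apply the martingale decomposition to $t'\mapsto(e^{(t-t')\mathcal L^0}g_i)(x_{t'})$ on an interval of length $v=t\wedge\tau$. This gives
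$$g(x_t)=(e^{v\mathcal L^0}g)(x_{t-v})+\text{noise}+\int_{t-v}^t(\mathcal L-\mathcal L^0)e^{(t-t')\mathcal L^0}g\,dt'.\tag{S6}$$
The last term is $O(\omega\tau)$ pointwise. Its weighted absolute value is at most $C\omega\int_{t-v}^t(\phi,x_{t'})\,dt'$. Note that $\omega\tau\le C\gamma\varepsilon$.

For $g_i=(x_j-x_l)^2$, the first term of (S6) equals $\sum_{j',l'}\mathcal K_v(j',l')(x_{j'}-x_{l'})^2$. Here $\mathcal K_v$ is the law of the two walks restricted to no meeting, and it has mass $\gamma_{j-l}(v)$. Using $(x_{j'}-x_{l'})^2\le x_{j'}+x_{l'}$ and taking expectations, we get
$$\mathbb E(\phi,B_t)\le C\gamma_1(t\wedge\tau)\sup_{t'\le t}\mathbb E(\phi,x_{t'}).$$
By (S1), $\mathbb E(\phi,x_t)\le CF_0+C\omega\int_0^t\mathbb E(\phi,B_{t'})\,dt'$. Gronwall's inequality and (S3) give (a).

For (b), the measure $\mathcal K_\tau$ differs from $\mathcal K_{\tau_0}(S_{\tau-\tau_0}\otimes S_{\tau-\tau_0})$ by mass $\gamma_{j-l}(\tau_0)-\gamma_{j-l}(\tau)$. The latter measure differs from $\gamma_{j-l}(\tau_0)\,S_\tau(i,\cdot)\otimes S_\tau(i,\cdot)$ by mass $O(\sqrt{\tau_0/\tau})$, by the translation estimate. Both masses are $O(\gamma\varepsilon)$.

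Thus, up to noise and $\gamma$ times a small field, $(x_j-x_l)^2$ is replaced by $2\gamma_{j-l}(v)\,u_i(1-u_i)$ for any $v\in[\tau_0,\tau]$. In the same sense $x_i$ is replaced by $u_i$, and $x_j-x_l$ by zero.

It remains to identify the resulting coefficient of $u(1-u)$ for $H_\mu$. It equals four times the mean of $H_\mu$ at time $v$ in the voter model started from independent fair coins. Under that law gradients have mean zero. The mean of $\mathcal L^0q_\mu$ is the time derivative of a bounded function, so its average over $v\in[\tau_0,\tau]$ is $O(1/\tau)$. By (S2) and (S3), the coefficient is $\alpha\gamma(\mu-\mu_c)+O(\gamma\varepsilon)$. Lemma 1 now gives (S5). ∎

**Lemma 3.** *Let $U$ solve*
$$\partial_tU=D\Delta U+r(t+\tau)\,U(1-U),\qquad U_0=u_0,\tag{S7}$$
*for the realized protocol. Then $|u_t-U_t|\le\xi_t+\zeta_t$ with $\xi_t,\zeta_t\ge0$, where $\zeta_t$ is small and $\mathbb E(\phi,\xi_t^2)\le C\nu F_0$.*

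*Proof.* By (S1),
$$u_t=S_{t+\tau}x_0+\int_0^tS_{t+\tau-t'}h_{t'}\,dt'+\int_0^tS_{t+\tau-t'}\,dM_{t'}.$$
Insert (S5) for $t'\ge\tau$, shift the time variable by $\tau$, and replace $S$ by $G$ in the non-noise terms. The two end intervals of length $\tau$ and the change of kernel contribute small fields. Hence
$$u_t=G_tu_0+\int_0^tr(t'+\tau)\,G_{t-t'}[u_{t'}(1-u_{t'})]\,dt'+\mathcal E_t,$$
where $\mathcal E_t$ is a small field plus
$$\xi'=\int_0^tS_{t+\tau-t'}\,dM_{t'}\qquad\text{and}\qquad\xi''=\omega\int_{\tau\wedge t}^tS_{t+\tau-t'}\mathcal N_{t'}\,dt'.$$
By Lemma 2(a) and the kernel bound,
$$\mathbb E(\phi,\xi'^2)\le CF_0\int_0^t(t+\tau-t')^{-d/2}\gamma_1(t'\wedge\tau)\,dt'\le C\nu F_0 .$$
Likewise $\mathbb E(\phi,(S_v\mathcal N_{t'})^2)\le Cv^{-d/2}\tau\gamma F_0$. By Cauchy–Schwarz in time,
$$\mathbb E(\phi,\xi''^2)\le C\omega^2T\tau\,\nu F_0\le C\nu F_0.$$
The function $u(1-u)$ is 1-Lipschitz on $[0,1]$, and $|r|\le C/T$. Iterating the integral equation therefore gives
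$$|u_t-U_t|\le|\mathcal E_t|+\frac CT\int_0^tG_{t-t'}|\mathcal E_{t'}|\,dt'.$$
By Jensen's inequality, this averaging preserves both kinds of bound. ∎

### S3. A speed limit for adaptive protocols

Choose $\theta>0$ so that $\theta^2T$ is a fixed constant. For $y\in\mathbb R^d$ and $R\ge1$ put
$$\psi(z)=\sqrt{|z-y|^2+R^2T},\qquad \phi=e^{-\theta\psi}.$$
In this section $(\phi,g)$ integrates the periodic extension of $g$ over $\mathbb R^d$. Equivalently, we use the periodization of $\phi$, which is a weight.

When $r\ge0$, the linearized equation bounds $U$ from above. When $r<0$ it does not, because a region full of cooperators does not decay in its interior. The next lemma shows that erosion at the boundary makes up for this.

**Lemma 4.** *Suppose $r\ge-3D\theta^2$ at all times. There are $C_1$, independent of $K$ and $R$, and $c_*=c_*(K,R)>0$ with the following property. If $(\phi,U_0)\le c_*T^{d/2}$, then for $t\le KT$,*
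$$(\phi,U_t)\le C_1(\phi,U_0)\exp\int_0^t\Big[D\theta^2+r(t'+\tau)+\frac{C_1\theta^2}{R}\Big]dt'.$$

*Proof.* We have
$$\Delta\phi=(\theta^2|\nabla\psi|^2-\theta\Delta\psi)\phi,\qquad |\nabla\psi|\le1,\qquad 0\le\Delta\psi\le\frac{d}{R\sqrt T}.$$
In particular $\Delta\phi\le\theta^2\phi$, so the interval $[0,T]$ costs only a constant factor.

For $T\le t\le KT$ and $|z-y|\le4R\sqrt T$,
$$U_t(z)\le e^{CK}G_tU_0(z)\le C(K,R)\,T^{-d/2}(\phi,U_0).$$
If $c_*$ is small, the set $Z=\{U_t>0.99\}$ therefore avoids this ball. Hence $|\nabla\psi|^2\ge16/17$ on $Z$.

Let $\Psi(U)=U/(1-U)$ on $[0,0.99]$, continued along its tangent line up to $U=1$. Then $U\le\Psi\le199U$. Also $\Psi'U(1-U)=\Psi$ off $Z$, and $0\le\Psi'U(1-U)\le\Psi$ on $Z$. Consequently
$$r\,\Psi'U(1-U)\le r\Psi+597D\theta^2\,\mathbf 1_Z.$$
Put $W(U)=\int_0^U\sqrt{\Psi''}$. Then $W^2\le C\Psi$. On $Z$ the function $W$ is constant, with $W^2=8(10-1)^2=648$. Integration by parts gives
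$$\frac d{dt}\int\phi\Psi\le(D\theta^2+r)\int\phi\Psi-D\int\phi|\nabla W|^2+597D\theta^2\int_Z\phi .\tag{S8}$$
Since $\nabla W=0$ on $Z$,
$$\int W^2\Delta\phi=-2\int W\nabla W\cdot\nabla\phi\le\int\phi|\nabla W|^2+\theta^2\int_{Z^c}|\nabla\psi|^2\phi W^2 .$$
Substituting the formula for $\Delta\phi$ yields
$$\int\phi|\nabla W|^2\ge648\cdot\frac{16}{17}\,\theta^2\int_Z\phi-\frac{C\theta^2}{R}\int\phi\Psi .$$
As $648\cdot16/17>597$, this absorbs the last term of (S8). Gronwall's inequality and $U\le\Psi\le199U$ finish the proof. ∎

**Proposition 5.** *Start from $L\Omega$ and use any protocol with $r\ge-3D\theta^2$. Fix $\eta>0$ and put*
$$X(t)=\int_0^t\big(D\theta+r(t')/\theta+\eta\theta\big)_+\,dt'.$$
*With probability tending to one, uniformly over such protocols,*
$$p(t)\le m\big(X(t)/L+\eta\big)+\eta\qquad\text{for all }t\ge0 .$$

*Proof.* Put $F_t=(\phi,x_t)$ and $t_1=KT$. Steps 1 and 2 apply to any starting configuration.

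*Step 1: fluctuations of $F$.* Write $F_t=F_0+A_t+M^F_t$, where $A$ is the drift and $|A|$ its total variation. We have $|\mathcal A\phi|\le C\phi/T$, so Lemma 2(a) gives $\mathbb E|A|_{t_1}\le CF_0$. Optional stopping gives
$$\Pr\Big(\sup_{t\le t_1}F_t>a\Big)\le CF_0/a .\tag{S9}$$

For $a\ge F_0$, stop when $F$ or $|A|$ first exceeds $a$. This happens before $t_1$ with probability at most $CF_0/a$. A flip requires a cooperator at or next to the site, so each jump of $F$ is at most $CF_{t-}$. The stopped martingale is thus bounded by $Ca$ and has mean absolute value at most $CF_0$. Its second moment is therefore at most $CaF_0$. It follows that
$$\Pr(\langle M^F\rangle_{t_1}>a^2)\le CF_0/a.$$
Lemma 2(a), applied to the square of the periodized weight, also gives $\mathbb E\langle M^F\rangle_{t_1}\le CTF_0^2$. Integrating the two tail bounds, we get
$$\mathbb E\langle M^F\rangle_{t_1}^{1/2}\le C\Lambda F_0 .\tag{S10}$$

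*Step 2: one time block.* Let $g_t=\exp(-\int_0^tr)$. By (S1),
$$\mathbb E[g_{t_1}F_{t_1}]=(S_{t_1}\phi,x_0)+\mathbb E\int_0^{t_1}g_t\,\big(S_{t_1-t}\phi,\;h_t-r(t)x_t\big)\,dt .\tag{S11}$$
The interval $[0,\tau]$ contributes $o(F_0)$. For $t\ge\tau$, Lemma 2(b) gives
$$h_t-r(t)x_t=-r(t)\,u_{t-\tau}^2+\omega\mathcal N_t+T^{-1}\cdot(\text{small}).$$

The protocol may be correlated with the noise, so we bound the noise in absolute value. Lenglart's inequality $\mathbb E|M|\le3\,\mathbb E\langle M\rangle^{1/2}$ and (S4) give
$$\mathbb E|(S_{t_1-t}\phi,\mathcal N_t)|\le C\,\mathbb E\big(\langle M^F\rangle_t-\langle M^F\rangle_{t-\tau}\big)^{1/2}.$$
By Cauchy–Schwarz in time and (S10), the noise contributes at most
$$C\omega\sqrt{T\tau}\,\Lambda F_0=C\gamma^{-1/2}\Lambda^{-1}F_0=o(F_0).$$

Lemma 3 gives $\mathbb E(\phi,(u-U)^2)=o(F_0)$, and $(\phi,U)\le CF_0$ holds surely. Since $|u^2-U^2|\le2U|u-U|+(u-U)^2$, Cauchy–Schwarz lets us replace $u^2$ by $U^2$ in (S11) with error $o(F_0)$. We may also replace $S$ by $G$ with error $o(F_0)$. What remains is the expectation of Duhamel's formula for (S7), up to the factor $g_\tau=1+o(1)$. Hence
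$$\mathbb E[g_{t_1}F_{t_1}]=\mathbb E\big[g_{t_1}(\phi,U_{t_1-\tau})\big]+o(F_0).$$

Now apply Lemma 4. Choose first $R$ and then $K$ so that $C_1/R\le\eta/2$ and $C_1e^{-\eta\theta^2t_1/2}\le1/8$. Since $(\phi,U_0)=(1+o(1))F_0$, we obtain
$$\mathbb E\big[F_{t_1}e^{-\theta X(t_1)}\big]\le F_0/2\qquad\text{whenever }F_0\le\tfrac12c_*T^{d/2}.\tag{S12}$$

*Step 3: all times.* Start from $L\Omega$, and let $a_y$ be the distance from $y$ to $L\Omega$. Then $F_0\le CT^{d/2}\ell^de^{-\theta a_y}$.

Fix $\eta'\le c_*/2$. Call $y$ *bad* if $F_t>\eta'T^{d/2}$ at some time with $X(t)\le a_y-\eta L$. Iterate (S12) until $F$ first exceeds this level, and apply (S9) in the block where it does. This gives
$$\Pr(y\text{ is bad})\le\frac{C}{\eta'T^{d/2}}\sum_{n\ge0}2^{-n}F_0\,e^{\theta(a_y-\eta L)}\le C\ell^de^{-\eta\theta L}\to0,$$
because $\theta L\asymp\ell$. So the volume fraction of bad points tends to zero in probability.

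Finally, $p(t)$ is the average over $y$ of $F_t/\int\phi$. This ratio is at most one, and $\int\phi\asymp T^{d/2}$. Therefore $p(t)\le m(X(t)/L+\eta)+C\eta'+o(1)$ for all $t$. Take $\eta'$ small. ∎

### S4. Negative incentive: proof of Theorem 1

The function $m$ is continuous, and strictly increasing until it reaches one.

**Part (a).** Let $\mu>\mu_c$ be constant and write $s=s(\mu)=2\sqrt{Dr}$. Apply Proposition 5 with $D\theta^2=r$ and let $\eta\downarrow0$. This gives $p(t)\le m(st/L)+o(1)$, uniformly in $t$, in probability.

For the reverse inequality we use the spreading theorem of Aronson and Weinberger [21]. It states that for constant $r>0$ and $s'<2\sqrt{Dr}$, a nonzero solution with values in $[0,1]$ tends to one uniformly on $|z|\le s't$.

Suppose $U_0$ has average at least $1/2$ on a ball of radius $\sqrt T$. Then $U_T\ge c'$ on that ball. Fix $\eta\in(0,1/4)$ and put $s'=(1-\eta)s$. By comparison and scaling, there is a $K$ with the following property: for $KT\le t\le2KT$, we have $U_t\ge1-\eta$ on the concentric ball of radius $s'KT+\sqrt T$.

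Apply Lemma 3 with the weight $e^{-|z-y|/\sqrt T}$, together with Markov's inequality. The average of $|u_t-U_t|$ over any given ball of radius $\sqrt T$ exceeds $\eta$ with probability at most $C\nu$.

Now let $t=\varrho L/s$ with $\varrho>0$ fixed. Take a point $y$ whose distance from $L\Omega$ is at most $(1-2\eta)\varrho L$. Divide $[0,t]$ into $\lfloor t/(KT)\rfloor=O(\ell)$ blocks with lengths in $[KT,2KT]$. Join the interior of $L\Omega$ to $y$ by a chain of balls, one for each block, with consecutive centers at most $s'KT$ apart.

By a union bound, $u_t$ has average at least $1-2\eta$ on the last ball, except with probability $O(\nu\ell)\to0$. Averaging over $y$ and letting $\eta\downarrow0$ gives $p(t)\ge m(\varrho)-o(1)$ in probability.

Hence $p(\varrho L/s)\to m(\varrho)$ and $st_f/L\to\varrho_*$ in probability. Bounded convergence gives both cost formulas.

**Part (b).** Put $\mu^*=\frac43\mu_c$ and choose $D\theta^2=\alpha\mu_c/(3T)$. Since $\mu\ge0$, *every* protocol satisfies $r\ge-3D\theta^2$. The inequality $(\mu-a)_+\le\mu^2/(4a)$ gives
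$$\Big(D\theta+\frac r\theta+\eta\theta\Big)_+=\frac{\alpha}{T\theta}\Big(\mu-\tfrac23\mu_c+O(\eta)\Big)_+\le(1+C\eta)\,\frac{s(\mu^*)}{\mu^{*2}}\,\mu^2 .$$
Define
$$\varrho(t)=\frac{s(\mu^*)}{\mu^{*2}L}\int_0^t\mu^2\,dt'.$$
By Proposition 5, for every protocol and either kind of incentive,
$$p(t)\le m(\varrho(t))+o(1)\quad\text{uniformly in }t,\text{ in probability}.\tag{S13}$$
Success therefore forces $\varrho(t_f)\ge\varrho_*-o(1)$. With probability tending to one, a successful family has
$$J_P=\frac{\mu^{*2}L}{s(\mu^*)}\int_0^{t_f}(1-p)^2\,d\varrho(t)\ge\frac{\mu^{*2}L}{s(\mu^*)}\Big[\int_0^{\varrho_*}(1-m)^2\,d\varrho-o(1)\Big].$$
The right side is $(1-o(1))J_P^*$. By part (a), the constant fine $\mu^*$ attains it. ∎

### S5. Positive incentive: proof of Theorem 2

#### S5.1. Cost of the dilution protocol

Write $\|g\|$ for the spatial average of $|g|$.

*Stage 1* is free. It ends almost surely, because the chain is finite and absorbing. Unless the target has already been reached, it ends with $p=p_1(1+o(1))$, since $Np_1\to\infty$. We make no assumption about where these cooperators are.

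*Stage 2.* Restart the clock, and put $t_2=\kappa L^2$ and $\tilde x=x-\omega q_{\mu_c}$. By (S2), the selection term cancels at first order, apart from gradients:
$$d\tilde x=(\mathcal A\tilde x+\omega\,\nabla\!\cdot j+\omega^2j')\,dt+d\tilde M,\qquad \|j\|+\|j'\|\le Cp,\qquad\|\tilde x-x\|\le C\omega p .$$
Here $\nabla\cdot j$ denotes a finite sum of lattice gradients.

We have $\omega L\le C\nu\ell=C\kappa^{-4}$, so $\omega\sqrt{t_2}\to0$. Taking spatial averages gives $\mathbb Ep(t)\le2p_1$ for $t\le t_2$. Lemma 2(a), restarted at time $(t-\tau)_+$, then gives $\mathbb E\bar B_t\le C\gamma_1(t\wedge\tau)\,p_1$.

Apply Duhamel's formula to $S_\tau\tilde x_{t_2}$. There are three terms.

- The initial term is within $o(p_1)$ of the constant $p_1$ in norm, because $t_2/L^2\to\infty$.
- The drift term has expected norm at most $C(\omega\sqrt{t_2}+\omega^2t_2)\,p_1=o(p_1)$, by the translation estimate.
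- The martingale term has spatially averaged variance at most
$$Cp_1\gamma\int_\tau^{t_2+\tau}(v^{-d/2}+N^{-1})\,dv\le Cp_1\nu\kappa=Cp_1^2/\kappa .$$
For $d=2$ this bound uses $L^2/\tau\le\Lambda^7$, and for $d\ge3$ it uses $1/L\le\nu$.

At the end of the stage we therefore have
$$\mathbb E\|u-p_1\|=o(p_1).\tag{S14}$$
The martingale part of the spatial average of $\tilde x$ also has variance at most $Cp_1^2/\kappa$. By Doob's inequality, $p\le2p_1$ throughout the stage with probability tending to one. The stage then costs
$$O(p_1^2\kappa L^2)=O(\kappa^{-3}T)=o(T).$$

*Stage 3.* Restart the clock again. Now $r=\alpha\mu_c/T$. Let $\hat p$ solve $\hat p'=r\hat p(1-\hat p)$ with $\hat p(0)=p_1$. It is a spatially constant solution of (S7), and $\hat p(t)\le p_1e^{rt}$. Put
$$\Delta_n=\frac{\mathbb E\|u_{nT}-\hat p(nT)\|}{p_1e^{rnT}} .$$
Over a time $T$, equation (S7) expands $\|\cdot\|$-distances by a factor of at most $e^{rT}$. Lemma 3 with $\phi=1$ therefore gives
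$$\Delta_{n+1}\le\Delta_n+C\big(\varepsilon+\sqrt{\nu/p_1}\;e^{-rnT/2}\big)(1+\Delta_n).$$
We have $\Delta_0\to0$ by (S14). Also $\nu/p_1\to0$ and $\varepsilon\ln(1/p_1)\to0$. Hence $\Delta_n\to0$ uniformly for $n=O(\ln(1/p_1))$. The same estimate holds between block times, so
$$\mathbb E|p(t)-\hat p(t)|=o(p_1e^{rt})$$
up to the time $t_3$ at which $\hat p=1-\delta+\eta$, for any fixed $\eta\in(0,\delta)$.

Since $p_1e^{rt_3}=O(1)$, the target is reached by time $t_3$ with probability tending to one. Moreover $\mathbb E\int_0^{t_3}|p^2-\hat p^2|\,dt=o(T)$. The cost of the stage is thus at most
$$4\mu_c^2\int_0^{t_3}\hat p^2\,dt+o(T)=\frac{4\mu_cT}{\alpha}\int_{p_1}^{1-\delta+\eta}\frac{z\,dz}{1-z}+o(T).$$
Letting $\eta\downarrow0$ gives the upper bound (4).

#### S5.2. Collapse is necessary

Fix $\eta>0$. If $p\ge\eta$ up to time $t_f$, then $J_R\ge\eta^2\int_0^{t_f}\mu^2\,dt$. By (S13), success requires this integral to be at least $c'\ell T$, outside an event of vanishing probability. Markov's inequality now proves Theorem 2(b).

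#### S5.3. No rewarding protocol is cheaper

Consider a successful family. We may assume $\mathbb EJ_R=O(T)$. Fix a small $\eta>0$ and let $\sigma$ be the first time that $p\le\eta$. By Section S5.2, $\Pr(\sigma<t_f)\to1$.

Put $Y=p-\omega\bar q_0$, $\beta=\bar B/2$ and $I=\overline{H_1-H_0}$. Then $Y=p(1+O(\omega))$ and $|I|\le C\beta$. By Lemma 1,
$$\mathcal LY=\omega(\mu I-\alpha\mu_c\beta)+O(\omega^2\beta).\tag{S15}$$
So there is a constant $\mu_0>0$ such that $\mathcal LY\le-c'\omega\beta$ whenever $\mu\le\mu_0$.

*The duration is at most polynomial.* Before $t_f$ we have $\beta\ge c'/N$ and $p\ge1/N$. Hence
$$\mathcal LY\le-c'\omega/N+C\omega N^2p^2\mu^2.$$
Dynkin's formula gives $\mathbb Et_f\le CN(\omega^{-1}+N^2\,\mathbb EJ_R)$. Under (2), this is at most a fixed power of $1/\omega$.

*Local equilibrium holds at almost all times.* For $t\ge\tau$, apply Lemma 2(b) from time $t-\tau$ and average over space. Each averaged field (S4) is a martingale increment with jumps $O(1/N)$ and predictable variation $O(\tau/N)$. By Freedman's inequality [22], it exceeds $\gamma\Lambda^{-1/2}$ in absolute value with conditional probability at most
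$$2\exp\big(-c'\gamma^2N/(\tau\Lambda)\big)\le2e^{-c'\Lambda^2}.$$
Call $t$ *exceptional* if this happens or if $t<\tau$. The expected measure of exceptional times before $t_f$ is at most $\tau+o(1)$.

At every other time, Lemma 2(b) and the concavity of $u(1-u)$ give
$$I=\alpha\beta+o(\gamma),\qquad \beta\le\gamma\,p(1-p)+o(\gamma).$$
Since $(\mu-\mu_c)_+\le\mu^2/(4\mu_c)$, equation (S15) then yields
$$\mathcal LY\le\frac{\alpha}{4\mu_cT}\big[\mu^2p(1-p)+o(1)\big].\tag{S16}$$

*Verification.* Define $V$ by $V(0)=0$ and
$$V'(z)=\frac z{1-z}\quad(z\ge\eta),\qquad V'(z)=\frac{\eta}{1-\eta}\,e^{-\ell\Lambda(\eta-z)}\quad(z<\eta).$$
On $[0,1-\delta/2]$ we have $|V''|\le\ell\Lambda V'$. The jumps of $Y$ are $O(1/N)$ and occur at total rate $O(N\beta)$. Also $\ell\Lambda=o(N\omega)$. Therefore
$$\mathcal LV(Y)\le V'(Y)\,[\mathcal LY+o(\omega\beta)].$$
At non-exceptional times there are three cases.

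- If $\mu\le\mu_0$, the right side is nonpositive.
- If $\mu>\mu_0$ and $Y\le\eta/2$, then $V'(Y)\le\omega^{\ell\eta/2}$. Since $p\ge1/N$, the right side is $o(p^2\mu^2/T)$.
- If $\mu>\mu_0$ and $Y>\eta/2$, then $V'(Y)\le Y/(1-Y)$, and (S16) applies.

In all three cases,
$$\mathcal LV(Y)\le(1+o(1))\,\frac{\alpha}{4\mu_cT}\,p^2\mu^2 .$$
At exceptional times $\mathcal LV(Y)\le C\omega$, and these times contribute $o(1)$ in total. Dynkin's formula between $\sigma\wedge t_f$ and $t_f$ now gives
$$\mathbb EJ_R\ge\frac{4\mu_cT}{\alpha}\Big[\int_\eta^{1-\delta}\frac{z\,dz}{1-z}-o(1)\Big].$$
Letting $\eta\downarrow0$ gives the lower bound (4) and completes the proof of Theorem 2. ∎

## References

1. M. A. Nowak, R. M. May. Evolutionary games and spatial chaos. *Nature* 359 (1992).
2. H. Ohtsuki, C. Hauert, E. Lieberman, M. A. Nowak. A simple rule for the evolution of cooperation on graphs and social networks. *Nature* 441 (2006).
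3. B. Allen et al. Evolutionary dynamics on any population structure. *Nature* 544 (2017).
4. S. Wang, X. Chen, A. Szolnoki. Exploring optimal institutional incentives for public cooperation. arXiv:1907.10989.
5. M. H. Duong, T. A. Han. Cost efficiency of institutional incentives for promoting cooperation in finite populations. *Proc. R. Soc. A* 477 (2021).
6. S. Wang, C. Yin, X. Chen, M. Cao. Efficiency of cooperation incentives in evolutionary population games under payoff-observation errors. arXiv:2608.30982.
7. T. Cimpeanu, F. C. Santos, T. A. Han. Does spending more always ensure higher cooperation? arXiv:2301.06620.
8. R. Aurachman, G. Punzo. Node-wise dynamic optimal control for evolutionary games on general multilayer networks. arXiv:2607.29563.
9. S. Wang, X. Chen, Z. Xiao, A. Szolnoki, V. V. Vasconcelos. Optimization of institutional incentives for cooperation in structured populations. arXiv:2301.06472.
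10. J. T. Cox, R. Durrett, E. A. Perkins. Voter model perturbations and reaction diffusion equations. *Astérisque* 349 (2013).
11. J. T. Cox, R. Durrett. Evolutionary games on the torus with weak selection. arXiv:1511.04713.
12. A. Etheridge, N. Freeman, S. Penington, D. Straulino. Branching Brownian motion and selection in the spatial Λ-Fleming–Viot process. *Ann. Appl. Probab.* 27 (2017).
13. J. T. Cox, E. A. Perkins. A complete convergence theorem for the q-voter model and other voter model perturbations in two dimensions. arXiv:2310.00812.
14. R. Durrett, J. Foo, K. Leder. Spatial Moran models, II: cancer initiation in spatially structured tissue. *J. Math. Biol.* 72 (2016).
15. G. Nadin, L. Rossi. Propagation phenomena for time heterogeneous KPP reaction–diffusion equations. *J. Math. Pures Appl.* 98 (2012).
16. A. Bressan, M. T. Chiri, N. Salehi. On the optimal control of propagation fronts. *Math. Models Methods Appl. Sci.* 32 (2022).
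17. Y.-T. Chen. Sharp benefit-to-cost rules for the evolution of cooperation on regular graphs. *Ann. Appl. Probab.* 23 (2013).
18. G. F. Lawler, V. Limic. *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
19. P. Erdős, S. J. Taylor. Some problems concerning the structure of random walk paths. *Acta Math. Acad. Sci. Hungar.* 11 (1960).
20. T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.
21. D. G. Aronson, H. F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. *Adv. Math.* 30 (1978).
22. D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3 (1975).
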